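# Fully Actuated Schrödinger Bridges with Mismatched Noise on a Compact Connected Lie Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Schrödinger bridge problem for the fully actuated kinematic equation on a compact connected Lie group when the control and noise channels do not match. The noise is nondegenerate, the effort is weighted by a constant positive definite matrix $J$, and the endpoint densities are smooth and positive. Unless $J$ is a multiple of the identity, the Hopf–Cole transform no longer linearizes the conditions for optimality. For every $J$, we construct the unique optimal feedback, show that it is smooth before the terminal time, and prove that a Sinkhorn-type recursion converges to it globally at a linear rate. We then prove smoothness up to the terminal time when the condition number of $J$ is less than $6$ in dimension three, or less than $n/(n-2)$ in dimension $n\ge4$. On $\mathsf{SO}(3)$ with isotropic noise, this covers minimum kinetic energy steering of every rigid body whose principal moments of inertia differ by a factor less than six. The proof applies a martingale transform inequality to the spatial angular momentum.

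## I. Introduction

The Schrödinger bridge problem (SBP) asks for the least effort that steers a diffusion between two given probability density functions (PDFs) in a fixed time. Mahmood, Halder and Akhtar [1] solved it on a compact connected Lie group $\mathsf G$. They reduced the conditions for optimality to two heat equations by the Hopf–Cole transform, and showed that the resulting Sinkhorn recursion contracts Hilbert's projective metric. A path space formulation followed in [2]. Both works measure effort in the metric that defines the noise. For a rigid body with isotropic noise and with kinetic energy as the effort, this requires all three principal moments of inertia to be equal.

When the two metrics are not proportional, the transformed equations remain nonlinear [3], and much less is known. The linear-Gaussian case is studied in [4]. For nonlinear systems, [5] proposes a Sinkhorn recursion with memory and proves its local stability. Minimizers and duality for convex costs in Euclidean space go back to [6]. The conditions for optimality also form a second-order mean field planning problem without coupling. For such problems, Lions [7] obtained classical solutions when the Hamiltonian is $|p|^2/2$ or is asymptotic to a multiple of it. Porretta [8] obtained weak solutions for convex Hamiltonians of quadratic growth. These results give neither a classical solution for an anisotropic quadratic cost nor a globally convergent recursion.

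Let $J$ be the constant positive definite weight in the effort, written in an orthonormal frame for the noise. Let $\kappa$ be its condition number and $n=\dim\mathsf G$. For smooth positive endpoint PDFs, our contributions are as follows.

1. For every $J$, the unique optimal feedback is smooth for $t<1$. Its supremum along the controlled trajectory has a finite moment of an explicit order greater than two (Theorem 1).
2. The nonlinear conditions for optimality have a smooth solution on all of $\mathsf G\times[0,1]$ if $n=3$ and $\kappa<6$, or if $n\ge4$ and $\kappa<n/(n-2)$. No restriction is needed if $n\le2$, and a common left symmetry of the endpoint PDFs lowers the relevant dimension (Theorem 2).
3. For every $J$, a recursion that reduces to the one in [1] for $J=I$ converges from every smooth initial guess. Its linear rate does not depend on the endpoint PDFs (Theorem 3).

We do not determine whether a restriction on $\kappa$ is necessary in the second result.

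The group structure drives the proofs. Left translations are symmetries of the dynamics and the effort for every $J$, so the spatial momentum of the optimal process is a martingale. This is an instance of the stochastic Noether theorem [9]. We show that the endpoint constraints bound a conditional expectation of the *transform* of this martingale by $J^{-1}$, and we invert that relation in $L^q$. Conditioned martingale transforms are a standard representation of singular integrals [10], and the inversion is in the spirit of Meyers' estimate [11]. Our $L^q$ inequality uses Burkholder's special function [12]. We analyze the recursion as a dual ascent, as was done for the classical Sinkhorn algorithm in [13], [14].

Sec. II collects notation and tools, and Sec. III states the problem. Sec. IV contains the results, Sec. V specializes them to $\mathsf{SO}(3)$, and Sec. VI concludes. The proofs are deferred to the Appendix.

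## II. Preliminaries

**Calculus on $\mathsf G$.** Fix an inner product on the Lie algebra $\mathfrak g$ and an orthonormal basis $e_1,\dots,e_n$. For $\Omega\in\mathbb R^n$, put $\widehat\Omega=\sum_i\Omega_ie_i$. Let $X_i$ and $Y_i$ be the left-invariant and right-invariant vector fields that equal $e_i$ at the identity. We write
$$\nabla g=(X_1g,\dots,X_ng),\qquad \operatorname{div}v=\sum_iX_iv_i,\qquad \Delta=\sum_iX_i^2 .$$
Every $Y_j$ commutes with every $X_i$. By compactness, $\sum_j(Y_jg)^2$ and $|\nabla g|^2$ are comparable.

Integrals over $\mathsf G$ are taken against the normalized Haar measure, for which $X_i$ and $Y_i$ are skew-adjoint. For $\sigma>0$, let $L=\frac{\sigma^2}{2}\Delta$ and $T_t=e^{tL}$. The kernel of $T_t$ is smooth and positive for $t>0$. For PDFs, $\mathrm{KL}(\rho\|\nu)=\int\rho\log(\rho/\nu)$.

**Harnack Inequality.** Suppose that $g\ge0$ solves $\partial_tg+\langle v,\nabla g\rangle+Lg=0$ on $\mathsf G\times[0,\frac12]$. Then
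$$\max g(\cdot,0)\le\max g(\cdot,\tfrac14)\le C\min g(\cdot,0),\tag{1}$$
where $C$ depends on $v$ only through $\sup|v|$. The first inequality is the maximum principle. The second is the parabolic Harnack inequality [15].

**Hölder–Zygmund Spaces.** Let $\|\cdot\|_{(s)}$ be the norm of the space $C^s_*(\mathsf G)$, $s\in\mathbb R$. For positive noninteger $s$, this is the Hölder space $C^s$. We use the standard estimates [16, Chs. 13, 15]
$$\|T_\tau g\|_{(s+r)}\le C\tau^{-r/2}\|g\|_{(s)}\qquad(r\ge0,\ 0<\tau\le1),\tag{2}$$
$$\|gh\|_{(s)}\le C\big(\|g\|_\infty\|h\|_{(s)}+\|g\|_{(s)}\|h\|_\infty\big)\qquad(s>0).\tag{3}$$
For $0<\alpha<1$, we also have
$$\|\nabla T_\tau g\|_\infty\le C\tau^{-(1-\alpha)/2}\|g\|_{(\alpha)},\qquad \|T_\tau g-g\|_\infty\le C\tau^{\alpha/2}\|g\|_{(\alpha)} .$$
The operators $\nabla T_\tau$ and $T_\tau\operatorname{div}$ have norm at most $C\tau^{-1/2}$ on $L^\infty$. If $\mathcal A$ is a second-order elliptic operator with smooth coefficients and $\mathcal Ag\in C_*^{s-2}$, then $g\in C^s_*$.

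**Singular Gronwall Inequality** [17, Lemma 7.1.1]. Let $y\ge0$ be locally bounded on $[0,1)$, let $h\geq 0$ be nondecreasing, and let $0\le\gamma<1$. If $y(t)\le h(t)+C\int_0^t(t-t')^{-\gamma}y(t')\,dt'$, then $y\le C'h$.

**Burkholder's Inequality** [12], [18]. Let $W$ be a standard Brownian motion in $\mathbb R^n$, and let $Z,Z'$ be bounded predictable processes with $|Z'|\le|Z|$. For $q\ge2$,
$$\Big\|\int_0^1\langle Z',dW\rangle\Big\|_{L^q}\le(q-1)\Big\|\int_0^1\langle Z,dW\rangle\Big\|_{L^q}.\tag{4}$$

## III. Problem Formulation

Throughout, $\rho_0$ and $\rho_1$ are smooth positive PDFs on $\mathsf G$, and $J$ is a constant symmetric positive definite $n\times n$ matrix. Put $A=J^{-1}$, and let $a$ and $b$ be its smallest and largest eigenvalues. Then $\kappa=b/a$.

**Problem 1.** Over progressively measurable controls $\Omega$ of finite expected energy, on any filtered probability space, solve
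$$\inf_\Omega\ \mathcal E(\Omega):=\mathbb E\int_0^1\tfrac12\langle J\Omega,\Omega\rangle\,dt\tag{5a}$$
subject to
$$dR=R\,\widehat\Omega\,dt+\sigma\sum_{i=1}^nRe_i\circ dW^i_t,\tag{5b}$$
$$R(0)\sim\rho_0,\qquad R(1)\sim\rho_1.\tag{5c}$$

A control satisfying these constraints is called *feasible*, and the optimal value is denoted by $\mathcal E^{\rm opt}$. The problem in [1] is the case $J=I$. Since the inner product on $\mathfrak g$ is arbitrary, (5b) includes every constant nondegenerate noise matrix. A constant invertible input matrix $B$, with $\Omega=Bv$ and effort $\frac12|v|^2$, corresponds to $A=BB^\top$.

## IV. A Geometric Solution under Channel Mismatch

### A. Preparatory results

For an approximation argument, we allow $A$ to vary in time. A *weight* is a piecewise constant symmetric matrix function $\mathsf A(t)$ on $[0,1]$, with finitely many pieces, such that $aI\preceq\mathsf A(t)\preceq bI$. Given a weight and $f\in C^\infty(\mathsf G)$, let $S^f$ and $\rho^f$ solve, in this order,
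$$\partial_tS+\tfrac12\langle\mathsf A\nabla S,\nabla S\rangle+LS=0,\qquad S(\cdot,1)=f,\tag{6a}$$
$$\partial_t\rho+\operatorname{div}(\rho\,\mathsf A\nabla S)=L\rho,\qquad\rho(\cdot,0)=\rho_0.\tag{6b}$$
Put $\mathcal L^f=\partial_t+\langle\mathsf A\nabla S^f,\nabla\rangle+L$. Applying $Y_j$ to (6a) gives the conservation law
$$\mathcal L^f(Y_jS^f)=0.\tag{7}$$
By the maximum principle, (7) prevents $\nabla S^f$ from blowing up. Standard parabolic theory [16, Ch. 15] therefore gives a unique solution of (6) on $[0,1]$. It is smooth on each closed piece of the time interval, depends continuously on $f\in C^\infty$, and has $\rho^f>0$.

The *$f$-process* is the solution of (5b) with $\Omega=\mathsf A\nabla S^f(R,t)$ and $R(0)\sim\rho_0$. Its terminal PDF is $\nu^f:=\rho^f(\cdot,1)$. Define the dual functional and the update map
$$\mathcal D(f)=\int f\rho_1-\int S^f(\cdot,0)\rho_0,\qquad \Psi(f)=f+\frac{\sigma^2}{b}\log\frac{\rho_1}{\nu^f}.\tag{8}$$

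**Lemma 1** (Bounds independent of the terminal data). *There are constants $C_0$ and $\beta\in(0,1)$, depending only on $\mathsf G$, its inner product, $a$, $b$ and $\sigma$, such that the following hold for every weight and every $f\in C^\infty(\mathsf G)$.*

*(i) $|\nabla S^f(R,t)|\le C_0/(1-t)$ for $t<1$.*

*(ii) For the $f$-process, $(R(0),R(1))$ has joint PDF $k(x,y)\rho_0(x)\nu^f(y)$ with $\beta\le k\le1/\beta$.*

*(iii) If $\mathsf A=A$ on $[0,T']$ and $T<T'<1$, then $\nabla S^f$ is bounded in each $C^m(\mathsf G\times[0,T])$, independently of $f$ and of the weight after time $T'$.*

The next lemma takes the place of contraction in Hilbert's metric.

**Lemma 2** (Two entropy inequalities). *There is $C_1>1$, depending only on $\beta$, such that for every weight and all $f,g\in C^\infty(\mathsf G)$,*
$$\mathcal D(\Psi(f))-\mathcal D(f)\ge\frac{\sigma^2}{b}\,\mathrm{KL}(\rho_1\|\nu^f),\tag{9}$$
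$$\mathcal D(f+g)-\mathcal D(f)\le\frac{C_1\sigma^2}{a}\,\mathrm{KL}(\rho_1\|\nu^f).\tag{10}$$

Write $F_q(x)=|x|^{q-2}x$. We call $q\ge2$ *admissible* if there is $c>0$ such that
$$\mathbb E[F_q(M)N]\ge c\,\mathbb E|M|^q,\qquad M=\int_0^1\langle Z,dW\rangle,\quad N=\int_0^1\langle\mathsf AZ,dW\rangle,\tag{11}$$
for every weight and every bounded predictable $Z$.

**Lemma 3** (Admissible exponents). *(i) Every $q\ge2$ with $(q-2)\kappa<q$ is admissible. (ii) If $\kappa<6$, then some $q>3$ is admissible.*

**Lemma 4** (Momentum estimate). *Let $q$ be admissible. There is a constant $C$, independent of the weight and of $f\in C^\infty(\mathsf G)$, such that whenever $\nu^f=\rho_1$, the $f$-process satisfies*
$$\int|\nabla f|^q+\mathbb E\sup_{0\le t\le1}|\nabla S^f(R(t),t)|^q\le C.\tag{12}$$

**Lemma 5** (From Hölder continuity to smoothness). *Let $0<\alpha<1$.*

*(i) For every weight and every $f\in C^\infty(\mathsf G)$, we have $|\nabla S^f|\le C(1-t)^{-(1-\alpha)/2}$. The constant is independent of the weight, and depends on $f$ only through a bound on $\|f\|_{(\alpha)}$.*

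*(ii) Let $(S,\rho)$ be a smooth solution of the two PDEs in (6) on $\mathsf G\times[0,1)$, with $\mathsf A\equiv A$ and $\rho(\cdot,0)=\rho_0$. Suppose that, as $t\to1$, $\rho(\cdot,t)\to\rho_1$ weakly and $S(\cdot,t)\to f$ uniformly, where $f\in C^\alpha$. Then $f\in C^\infty$ and $(S,\rho)=(S^f,\rho^f)$.*

### B. Conditions for optimality and the main results

In this subsection $\mathsf A\equiv A$. For any feasible $\Omega$ and any smooth $f$, Itô's formula and (6a) give
$$\mathcal D(f)=\mathbb E\int_0^1\Big(\langle\Omega,\nabla S^f\rangle-\tfrac12\langle A\nabla S^f,\nabla S^f\rangle\Big)dt .$$
Completing the square, with $|v|_J^2=\langle Jv,v\rangle$, we obtain
$$\mathcal E(\Omega)-\mathcal D(f)=\mathbb E\int_0^1\tfrac12\big|\Omega-A\nabla S^f(R(t),t)\big|_J^2\,dt\ \ge0.\tag{13}$$
Hence $A\nabla S$ is an optimal feedback whenever $(S,\rho)$ is a smooth solution of
$$\partial_tS+\tfrac12\langle A\nabla S,\nabla S\rangle=-\tfrac{\sigma^2}2\Delta S,\tag{14a}$$
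$$\partial_t\rho+\operatorname{div}(\rho A\nabla S)=\tfrac{\sigma^2}2\Delta\rho,\tag{14b}$$
$$\rho(\cdot,0)=\rho_0,\qquad\rho(\cdot,1)=\rho_1.\tag{14c}$$

**Theorem 1** (Solution for every $J$). *Consider Problem 1 with smooth positive endpoint PDFs. There is a smooth pair $(S,\rho^{\rm opt})$ on $\mathsf G\times[0,1)$ that solves (14), with the terminal condition attained as a weak limit. The feedback*
$$\Omega^{\rm opt}=J^{-1}\nabla S$$
*is optimal, and every optimal control equals $\Omega^{\rm opt}(R(t),t)$ almost surely for almost every $t$. Moreover, $\mathcal E^{\rm opt}=\sup_{f\in C^\infty}\mathcal D(f)$, and for every $q\ge2$ with $(q-2)\kappa<q$,*
$$\mathbb E\sup_{0\le t<1}|\Omega^{\rm opt}(R(t),t)|^q<\infty .\tag{15}$$

Our main result concerns the terminal time. Set
$$\kappa_d=\infty\ \ (d\le2),\qquad\kappa_3=6,\qquad\kappa_d=\frac d{d-2}\ \ (d\ge4).$$

**Theorem 2** (Classical solution). *Let the smooth positive PDFs $\rho_0,\rho_1$ be invariant under left translations by a closed subgroup $\mathsf H$, which may be trivial. Put $d=\dim\mathsf G-\dim\mathsf H$. If $\kappa<\kappa_d$, then (14) has a solution with $S,\rho^{\rm opt}\in C^\infty(\mathsf G\times[0,1])$ and $\rho^{\rm opt}>0$. It is unique up to adding a constant to $S$. In particular, $\Omega^{\rm opt}$ is smooth and bounded on $\mathsf G\times[0,1]$.*

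The optimal feedback can be computed with no restriction on $\kappa$.

**Theorem 3** (Global convergence of the recursion). *In the setting of Theorem 1, choose any $f_0\in C^\infty(\mathsf G)$, and let $f_{j+1}=\Psi(f_j)$ and $\Omega_j=J^{-1}\nabla S^{f_j}$. Then the errors*
$$\delta_j:=\int_0^1\!\!\int\tfrac12|\Omega_j-\Omega^{\rm opt}|_J^2\,\rho^{\rm opt}\,dt$$
*satisfy*
$$\delta_j\le\Big(1-\frac1{C_1\kappa}\Big)^j\delta_0,\qquad\mathrm{KL}(\rho_1\|\nu^{f_j})\le\frac b{\sigma^2}\,\delta_j .$$
*The constant $C_1$ does not depend on $\rho_0$, $\rho_1$ or $f_0$. For every $T<1$ and every $m$, the feedbacks $\Omega_j$ converge geometrically to $\Omega^{\rm opt}$ in $C^m(\mathsf G\times[0,T])$.*

Each step solves (6a) backward once and (6b) forward once. For $J=I$ and $\varphi_1=e^{f/\sigma^2}$, the step reads $\varphi_1\mapsto\rho_1/T_1(\rho_0/T_1\varphi_1)$. This is the dynamic Sinkhorn recursion of [1].

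## V. Examples

### A. Attitude steering on $\mathsf{SO}(3)$

Take the standard inner product on $\mathfrak{so}(3)$, and let $J$ be the inertia tensor of a rigid body. Then (5a) is the expected time integral of the kinetic energy. The vector $(Y_jS)_{j=1}^3=RJ\Omega^{\rm opt}$ is the spatial angular momentum, and $\kappa$ is the ratio of the extreme principal moments.

Theorem 2 gives a smooth optimal feedback between any two smooth positive PDFs when this ratio is below six. This includes all oblate axisymmetric bodies, for which $\kappa\le2$, and a homogeneous box with sides in the ratio $1:1:3$, for which $\kappa=5$. Burkholder's inequality alone, through Lemma 3(i), would require $\kappa<3$.

### B. Pointing on $\mathsf{SO}(3)$

Suppose that $\rho_0$ and $\rho_1$ depend only on $R^\top v$, the body-frame coordinates of a fixed inertial direction $v$. They are then invariant under the stabilizer of $v$, so $d=2$. Theorem 2 applies for every inertia tensor.

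## VI. Concluding Remarks

For constant, nondegenerate channels and smooth positive endpoint PDFs, a mismatch between control and noise preserves both the unique optimal feedback and a globally convergent Sinkhorn-type recursion. Under an explicit bound on the mismatch, the feedback is smooth on the closed time interval.

Smoothness at $t=1$ for $d\ge3$ and $\kappa\ge\kappa_d$ is not settled here. By Lemma 5, it would suffice to show that $S$ converges uniformly to a Hölder continuous terminal value. Underactuated systems are also outside our results, since the proofs use $a>0$.

## Appendix

### Proof of Lemma 1

(i) Write $S=S^f$ and $w=\sum_j(Y_jS)^2$. By (7) and (6a),
$$\mathcal L^fw=\sigma^2\sum_j|\nabla Y_jS|^2\ge0,\qquad\mathcal L^fS=\tfrac12\langle\mathsf A\nabla S,\nabla S\rangle\ge\eta w,$$
where $\eta>0$ depends only on $\mathsf G$, its inner product and $a$. Fix $t'\le1$. For $t\le t'$, it follows that $\mathcal L^f\big(S+\eta(t'-t)w\big)\ge0$. The maximum principle gives
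$$S+\eta(t'-t)w\le\max S(\cdot,t').$$
Comparison with constants in (6a) gives $S\ge\min S(\cdot,t')$. With $m(t)=\|\nabla S(\cdot,t)\|_\infty$, we conclude that
$$(t'-t)\,m(t)^2\le C\operatorname{osc}S(\cdot,t')\le C'm(t').$$
Take $t'=(1+t)/2$. The finite number $K=\sup_t(1-t)m(t)$ then satisfies $K^2\le4C'K$, which proves (i).

(ii) By (i), the drift is bounded by $2bC_0$ on $[0,\frac12]$. For smooth $g\ge0$, apply (1) to the function $\mathbb E[g(R(1))\mid R(t)=x]$. It follows that the laws $P_x$ of $R(1)$ given $R(0)=x$ satisfy $\beta P_{x'}\le P_x\le\beta^{-1}P_{x'}$ for all $x,x'$. Averaging over $x'\sim\rho_0$ gives (ii).

(iii) On $[0,T']$, part (i) bounds $\nabla S$, and it also bounds $S$ up to an additive constant. Interior parabolic estimates for (6a) then bound all derivatives on $[0,T]$. ∎

### Proof of Lemma 2

Write $\nu=\nu^f$ and $(Ph)(x)=\int k(x,y)h(y)\nu(y)\,dy$. The function $V=S^{f+g}-S^f$ solves
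$$\mathcal L^fV=-\tfrac12\langle\mathsf A\nabla V,\nabla V\rangle,\qquad V(\cdot,1)=g.$$
For $c>0$, therefore,
$$\mathcal L^fe^{cV/\sigma^2}=\frac c{2\sigma^2}e^{cV/\sigma^2}\big\langle(cI-\mathsf A)\nabla V,\nabla V\big\rangle .$$
The right side is nonpositive for $c=a$ and nonnegative for $c=b$. Hence
$$\frac{\sigma^2}a\log Pe^{ag/\sigma^2}\le V(\cdot,0)\le\frac{\sigma^2}b\log Pe^{bg/\sigma^2}.\tag{16}$$
Also, $\mathcal D(f+g)-\mathcal D(f)=\int g\rho_1-\int V(\cdot,0)\rho_0$.

For $g=\frac{\sigma^2}b\log(\rho_1/\nu)$, the upper bound in (16) and Jensen's inequality give
$$\int V(\cdot,0)\rho_0\le\frac{\sigma^2}b\log\int\frac{\rho_1}{\nu}\,\nu=0 .$$
This proves (9).

For general $g$, put $u=e^{ag/\sigma^2}/\int e^{ag/\sigma^2}\nu$ and $u_1=\rho_1/\nu$. The functions $Pu$ and $Pu_1$ take values in $[\beta,1/\beta]$ and have mean one under $\rho_0$. Let $\ell(y,z)=y\log(y/z)-y+z$. The lower bound in (16) gives
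$$\frac a{\sigma^2}\big(\mathcal D(f+g)-\mathcal D(f)\big)\le\mathrm{KL}(\rho_1\|\nu)-\mathrm{KL}(\rho_1\|u\nu)+\int\ell(1,Pu)\rho_0.\tag{17}$$
On $[\beta,1/\beta]^2$, the function $\ell(y,z)$ is comparable to $(y-z)^2$. The identity
$$\ell(1,z)=\ell(y,z)+\ell(1,y)+(1-y)\log(y/z)$$
and Young's inequality then yield
$$\ell(1,z)\le(1+\beta)\ell(y,z)+C_\beta\,\ell(y,1).\tag{18}$$

Let $Q$ be defined like $P$, with $k$ replaced by $(k-\beta)/(1-\beta)$. It is a Markov operator, and $\int(Qh)\rho_0=\int h\nu$. We have $Pu=\beta+(1-\beta)Qu$, and likewise for $u_1$. Since $\ell$ is jointly convex and $\ell(1,1)=0$,
$$\int\ell(Pu_1,Pu)\rho_0\le(1-\beta)\int\ell(u_1,u)\nu=(1-\beta)\,\mathrm{KL}(\rho_1\|u\nu).$$
In the same way, $\int\ell(Pu_1,1)\rho_0\le\mathrm{KL}(\rho_1\|\nu)$.

Insert (18), with $y=Pu_1$ and $z=Pu$, into (17). The total coefficient of $\mathrm{KL}(\rho_1\|u\nu)$ is $-\beta^2$. Thus (10) holds with $C_1=1+C_\beta$. ∎

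### Proof of Lemma 3

(i) We have $|(\mathsf A-\frac{a+b}2I)Z|\le\frac{b-a}2|Z|$. Hölder's inequality and (4) give
$$\mathbb E[F_q(M)N]\ge\tfrac12\big(a+b-(q-1)(b-a)\big)\mathbb E|M|^q .$$
The coefficient is positive exactly when $(q-2)\kappa<q$.

(ii) By (i), we may assume $b>a$.

*Step 1: a separately convex function.* For $q\ge3$, define
$$U_q(x,y)=(q-2)|x|^q+qF_q(x)y\quad\text{if }|x|\ge|y|,$$
and $U_q(x,y)=U_q(y,x)$ otherwise. Up to a negative factor and a linear change of variables, this is Burkholder's function. It is continuous, even, and homogeneous of degree $q$.

Fix $y\geq 0$. The function $U_q(\cdot,y)$ is affine on $[-y,y]$. Outside this interval,
$$\partial_x^2U_q=q(q-1)(q-2)|x|^{q-3}(|x|+y\operatorname{sgn}x)\ge0 .$$
The derivative $\partial_xU_q$ is continuous at $x=-y$. At $x=y$ it jumps upward, from $qy^{q-1}$ to $q(2q-3)y^{q-1}$. By evenness and symmetry, $U_q$ is convex in each variable separately.

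Let $M'$ and $M''$ be stochastic integrals over $[0,1]$ whose integrands are bounded and pointwise orthogonal. Mollification preserves separate convexity, and Itô's formula for this pair has no mixed second derivative term. Removing the mollification gives
$$\mathbb E\,U_q(M',M'')\ge0.\tag{19}$$

*Step 2: a pointwise inequality.* With $c_0=72/125$ and $\lambda=55/27$, we claim that
$$F_3(x+y)(x+6y)\ge c_0\,U_3(x,\lambda y)\qquad\text{on }\mathbb R^2.\tag{20}$$
Both sides are even and homogeneous of degree three, so two normalized cases suffice.

If $|x|\ge\lambda|y|$, take $(x,y)=(1,-t)$ with $|t|\le1/\lambda<\frac12$. The left side minus the right side is
$$(1-t)^2(1-6t)-(0.576-3.52\,t)=(t-0.2)^2(10.6-6t)\ge0 .$$

If $|x|\le\lambda|y|$, take $(x,y)=(s,-1)$ with $|s|\le\lambda$. The right side is $c_1-c_2s$, where
$$c_1=c_0\lambda^3\in(4.8687,\,4.8688),\qquad c_2=3c_0\lambda^2\in(7.1703,\,7.1704).$$
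For $s\le1$, put $z=s-0.4$. The left side is
$$(1-s)^2(6-s)=2.016-7.08z+(7.2-s)z^2 .$$
The difference of the two sides is therefore at least $0.015-0.1|z|+6z^2$, which is positive. For $1\le s\le\lambda<2.04$,
$$-(s-1)^2(6-s)\ge-5.2(s-1)\ge c_1-c_2s .$$
This proves (20).

*Step 3: exponents above three.* Let $\varepsilon>0$, and consider
$$F_q(x+y)(x+6y)+\varepsilon|x+y|^q-c_0U_q(x,\lambda y).\tag{21}$$
For $q=3$, this is strictly positive on the unit circle. Where $x+y\ne0$, that follows from (20). Where $x+y=0$, it follows from $U_3(x,\lambda y)=\lambda^2(\lambda-3)|y|^3<0$. By continuity and homogeneity, there is $q=q(\varepsilon)>3$ for which (21) is nonnegative on $\mathbb R^2$.

Let $\Pi(t)$ be a piecewise constant orthogonal projection, and set
$$M'=\int_0^1\langle(I-\Pi)Z,dW\rangle,\qquad M''=\int_0^1\langle\Pi Z,dW\rangle .$$
Evaluate (21) at $(M',M'')$ and apply (19) to $(M',\lambda M'')$. This gives
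$$\mathbb E\Big[F_q(M)\int_0^1\langle(I+5\Pi)Z,dW\rangle\Big]\ge-\varepsilon\,\mathbb E|M|^q.\tag{22}$$

By spectral decomposition, $B(t)=(\mathsf A(t)-aI)/(b-a)$ is a finite convex combination of such functions $\Pi$. Hence (22) also holds with $B$ in place of $\Pi$. Put $a'=(b-a)/5$. Then $\mathsf A=(a-a')I+a'(I+5B)$, so
$$\mathbb E[F_q(M)N]\ge(a-a'-a'\varepsilon)\,\mathbb E|M|^q .$$
The condition $\kappa<6$ means $a>a'$. A sufficiently small $\varepsilon$ now gives (11). ∎

### Proof of Lemma 4

Fix $Y=Y_j$. Put $u=YS^f$ and $Z_t=\sigma\nabla u(R(t),t)$, and define $M,N$ as in (11). By (7) and Itô's formula, $u(R(t),t)$ is a martingale, and
$$Yf(R(1))=u_0+M,\qquad u_0:=u(R(0),0).$$
Lemma 1(i) gives $|u_0|\le C$.

Applying $Y$ to (6b), we find that $v=Y\rho^f$ solves
$$\partial_tv+\operatorname{div}(v\,\mathsf A\nabla S^f)+\operatorname{div}(\rho^f\mathsf A\nabla u)=Lv .$$
Given $g\in C^\infty(\mathsf G)$, let $\bar g$ solve $\mathcal L^f\bar g=0$ with $\bar g(\cdot,1)=g$. Integrating by parts and using $\nu^f=\rho_1$, we obtain
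$$\int g\,Y\rho_1-\int\bar g(\cdot,0)\,Y\rho_0=\int_0^1\!\!\int\langle\mathsf A\nabla u,\nabla\bar g\rangle\rho^f\,dt .$$
Since $g(R(1))=\bar g(R(0),0)+\sigma\int_0^1\langle\nabla\bar g,dW\rangle$, the Itô isometry identifies the right side with $\sigma^{-2}\mathbb E[g(R(1))N]$. Also, $\bar g(R(0),0)=\mathbb E[g(R(1))\mid R(0)]$. Therefore
$$\mathbb E[g(R(1))N]=\mathbb E[g(R(1))\,\xi],\tag{23}$$
where
$$\xi=\sigma^2\big(Y\log\rho_1(R(1))-Y\log\rho_0(R(0))\big).$$
The variable $\xi$ is bounded independently of $f$ and of the weight.

By uniform approximation, (23) holds for continuous $g$. Choose $g=F_q(Yf)$, so that $g(R(1))=F_q(u_0+M)$. We have
$$|F_q(u_0+M)-F_q(M)|\le C(1+|M|^{q-2}),$$
and (4) gives $\|N\|_{L^q}\le b(q-1)\|M\|_{L^q}$. From (11) and (23),
$$c\|M\|_{L^q}^q\le\mathbb E[F_q(u_0+M)\xi]+C\,\mathbb E\big[(1+|M|^{q-2})|N|\big]\le C\big(1+\|M\|_{L^q}^{q-1}\big).$$
Thus $\|M\|_{L^q}\le C$. Doob's inequality and summation over $j$ bound the second term in (12). The first term is then bounded because $R(1)\sim\rho_1$ and $\min\rho_1>0$. ∎

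### Proof of Lemma 5

Throughout, $\tau=1-t$, $S_\tau=S(\cdot,1-\tau)$ and $\gamma=(1-\alpha)/2$.

(i) Left translates of $S=S^f$ solve the same PDE. By comparison,
$$\sup_R|S_\tau(hR)-S_\tau(R)|\le\sup_R|f(hR)-f(R)|\qquad(h\in\mathsf G).$$
Together with $\|S_\tau\|_\infty\le\|f\|_\infty$, this gives $\|S_\tau\|_{(\alpha)}\le C\|f\|_{(\alpha)}$.

Let $K=\sup_\tau\tau^\gamma\|\nabla S_\tau\|_\infty$, which is finite. For $0<\vartheta\le\frac12$, Duhamel's formula on $[(1-\vartheta)\tau,\tau]$ gives
$$\|\nabla S_\tau\|_\infty\le C(\vartheta\tau)^{-\gamma}+C(\vartheta\tau)^{1/2}K^2\tau^{-2\gamma}.$$
Hence $K\le C\vartheta^{-\gamma}+C\vartheta^{1/2}K^2$. The choice $\vartheta=(2CK+2)^{-2}$ gives $K\le2C(2CK+2)^{2\gamma}$. Since $2\gamma<1$, this bounds $K$.

(ii) The solutions $S^{T_{1/j}f}$ converge uniformly to $S$ by comparison. By Lemma 1(iii), they also converge smoothly on compact subsets of $\{t<1\}$. Passing to the limit in (i) and in Duhamel's formula gives
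$$\|\nabla S_\tau\|_\infty\le C\tau^{-\gamma},\qquad S_\tau=T_\tau f+\tfrac12\int_0^\tau T_{\tau-\theta}\langle A\nabla S_\theta,\nabla S_\theta\rangle\,d\theta.\tag{24}$$

*Step 1: continuity of $\rho$ at $t=1$.* For $t<1$,
$$\rho(t)=T_t\rho_0-\int_0^tT_{t-t'}\operatorname{div}(\rho A\nabla S)(t')\,dt'.\tag{25}$$
We have $(1-t')^{-\gamma}\le(t-t')^{-\gamma}$ and $\frac12+\gamma<1$, so the singular Gronwall inequality shows that $\rho$ is bounded. Since $\frac12+\frac\alpha4+\gamma<1$, (25) then bounds $\rho(t)$ in $C^{\alpha/2}$. Thus $\rho(t)\to\rho_1$ uniformly, and (25) holds at $t=1$. Duhamel's formula on $[t,1]$ gives
$$\|\rho(t)-\rho_1\|_\infty\le C\tau^{\alpha/4}.\tag{26}$$

Now suppose that $f\in C^s_*$ for some $s\ge\alpha$. We show that $f\in C_*^r$, where $r=s+\alpha/4$. Put $\omega=\frac12+\frac\alpha8$, and note that $\gamma+\omega<1$.

*Step 2: higher norms of $S$ and $\rho$.* By (2), (3) and (24), we have $\|T_\tau f\|_{(r+1)}\le C\tau^{-\omega}$ and
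$$\|S_\tau-T_\tau f\|_{(r+1)}\le C\int_0^\tau(\tau-\theta)^{-1/2}\theta^{-\gamma}\|S_\theta\|_{(r+1)}\,d\theta .$$
The same estimates hold uniformly for the smooth approximations $S^{T_{1/j}f}$. For these approximations, $m(\tau)=\sup_{\theta\le\tau}\theta^\omega\|S_\theta\|_{(r+1)}$ is finite and satisfies $m(\tau)\le C+C\tau^{\alpha/2}m(\tau)$. So $m$ is uniformly bounded for small $\tau$. Passing to the limit, and using smoothness away from $\tau=0$, we get
$$\|S_\tau\|_{(r+1)}\le C\tau^{-\omega},\qquad\|S_\tau-T_\tau f\|_{(r+1)}\le C\tau^{\alpha/2-\omega}.\tag{27}$$
From (25), (3) and (27),
$$\|\rho(t)\|_{(r)}\le C+C\int_0^t(t-t')^{-1/2}\Big((1-t')^{-\gamma}\|\rho(t')\|_{(r)}+(1-t')^{-\omega}\Big)dt' .$$
The last term in the integrand contributes at most $C\tau^{-\alpha/8}$. The singular Gronwall inequality gives
$$\|\rho(t)\|_{(r)}\le C\tau^{-\alpha/8}.\tag{28}$$

*Step 3: the linear part of the terminal constraint.* Write $\rho A\nabla S_\tau=\rho_1A\nabla T_\tau f+\Phi_\tau$, where
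$$\Phi_\tau=(\rho-\rho_1)A\nabla S_\tau+\rho_1A\nabla(S_\tau-T_\tau f).$$
By (3), (24) and (26)–(28),
$$\|\Phi_\tau\|_{(r)}\le C\big(\tau^{\alpha/4-\omega}+\tau^{-\alpha/8-\gamma}+\tau^{\alpha/2-\omega}\big)\le C\tau^{-1/2+\alpha/8}.$$
By (2), it follows that $\int_0^1T_\tau\operatorname{div}\Phi_\tau\,d\tau\in C_*^r$. Let $\mathcal Ag=\operatorname{div}(\rho_1A\nabla g)$. Since $\rho_1$ is smooth, (25) at $t=1$ shows that
$$\psi:=\int_0^1T_\tau\mathcal AT_\tau f\,d\tau\in C_*^r .$$

*Step 4: elliptic regularity.* In the sense of distributions,
$$\frac d{d\tau}T_\tau\mathcal AT_\tau f=2LT_\tau\mathcal AT_\tau f+T_\tau[\mathcal A,L]T_\tau f .$$
Integrating over $[0,1]$ gives
$$\mathcal Af=T_1\mathcal AT_1f-2L\psi-\int_0^1T_\tau[\mathcal A,L]T_\tau f\,d\tau .$$
The commutator has order at most three. The last integrand therefore has $C_*^{r-2}$ norm at most $C\|T_\tau f\|_{(r+1)}\le C\tau^{-\omega}$, which is integrable. Hence $\mathcal Af\in C_*^{r-2}$. Since $\mathcal A$ is elliptic, $f\in C_*^r$.

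Iterating from $s=\alpha$ gives $f\in C^\infty$. Uniqueness for (6a) and (6b) gives $(S,\rho)=(S^f,\rho^f)$. ∎

### Proof of Theorem 1

*Step 1: matching the channels in a terminal layer.* For $0<\varepsilon<1$, let $\mathsf A_\varepsilon=A$ on $[0,1-\varepsilon)$ and $\mathsf A_\varepsilon=bI$ on $[1-\varepsilon,1]$. Let $\mathcal D_\varepsilon$ and $\Psi_\varepsilon$ be the maps (8) for this weight.

In the terminal layer the Hopf–Cole transform applies: $\widehat\varphi=\rho^fe^{-bS^f/\sigma^2}$ solves $\partial_t\widehat\varphi=L\widehat\varphi$. Thus
$$\Psi_\varepsilon(f)=\frac{\sigma^2}b\Big(\log\rho_1-\log T_\varepsilon\widehat\varphi(\cdot,1-\varepsilon)\Big).$$
After normalization, $T_\varepsilon\widehat\varphi(\cdot,1-\varepsilon)$ is an average of heat kernels at time $\varepsilon$. So the range of $\Psi_\varepsilon$ is precompact in $C^\infty(\mathsf G)$ modulo constants. Adding a constant to $f$ changes neither $\mathcal D_\varepsilon(f)$ nor $\nu^f$.

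It follows that $\mathcal D_\varepsilon$ is bounded along the iterates $\Psi_\varepsilon^j(0)$. By (9), the corresponding relative entropies tend to zero. A limit point $f_\varepsilon$ of the iterates, normalized to have mean zero, therefore satisfies $\nu^{f_\varepsilon}=\rho_1$ for the weight $\mathsf A_\varepsilon$. Denote the associated solution of (6) by $(S^\varepsilon,\rho^\varepsilon)$.

*Step 2: removing the layer.* By Lemma 1(iii), there is a sequence $\varepsilon\to0$ along which $S^\varepsilon$ converges, modulo constants, in $C^\infty(\mathsf G\times[0,T])$ for every $T<1$. The limit $S$ solves (14a). Put $\Omega^{\rm opt}=A\nabla S$, and let $R$ solve (5b) on $[0,1)$ with this feedback and $R(0)\sim\rho_0$. Its PDF $\rho^{\rm opt}$ is smooth and positive, and solves (14b).

With the same initial state and Brownian motion, the approximating processes converge to $R$ in probability, uniformly on each $[0,T]$. Lemmas 3(i) and 4, Fatou's lemma, and the limit $T\to1$ give (15). In particular, the drift is almost surely bounded along the trajectory, so $R$ extends continuously to $t=1$.

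For smooth $g$, Lemma 4 with $q=2$ gives
$$\Big|\int g\,\big(\rho_1-\rho^\varepsilon(\cdot,t)\big)\Big|\le C_g(1-t),$$
uniformly in $\varepsilon$. Hence $\rho^{\rm opt}(\cdot,t)\to\rho_1$ weakly, and $\Omega^{\rm opt}$ is feasible.

*Step 3: optimality.* Since $\mathsf A_\varepsilon\succeq A$, comparison in (6a) gives $\mathcal D_\varepsilon\le\mathcal D$. By Itô's formula,
$$\int_0^1\!\!\int\tfrac12\langle\mathsf A_\varepsilon\nabla S^\varepsilon,\nabla S^\varepsilon\rangle\rho^\varepsilon\,dt=\mathcal D_\varepsilon(f_\varepsilon)\le\sup\mathcal D .$$
Restrict the integral to $[0,T]$, let $\varepsilon\to0$, and then let $T\to1$. This gives $\mathcal E(\Omega^{\rm opt})\le\sup\mathcal D$. By (13), $\sup\mathcal D\le\mathcal E^{\rm opt}$. Hence $\Omega^{\rm opt}$ is optimal and $\mathcal E^{\rm opt}=\sup\mathcal D$.

*Step 4: uniqueness.* Let $g_j$ be a maximizing sequence for $\mathcal D$. Identity (13), applied to $\Omega^{\rm opt}$, shows that $A\nabla S^{g_j}\to\Omega^{\rm opt}$ in $L^2(\rho^{\rm opt})$. By Lemma 1(iii), the convergence is uniform on each $\mathsf G\times[0,T]$. Now apply (13) to any other optimal control $\Omega$, along its own trajectory $R$, and let $j\to\infty$. It follows that $\Omega=\Omega^{\rm opt}(R(t),t)$ almost surely for almost every $t$. ∎

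### Proof of Theorem 2

Since $\kappa<\kappa_d$, Lemma 3 provides an admissible exponent $q>d$. Part (ii) is used for $d=3$, and part (i) otherwise.

Consider the functions $f_\varepsilon$ from the proof of Theorem 1. They are $\mathsf H$-invariant, because $\Psi_\varepsilon$ preserves $\mathsf H$-invariance and the iteration starts at zero. They have mean zero, so Lemma 4 and the Poincaré inequality bound them in $W^{1,q}(\mathsf G)$. They therefore descend to a bounded family in $W^{1,q}$ of the compact $d$-dimensional manifold $\mathsf H\backslash\mathsf G$. By Morrey's inequality, they are bounded in $C^\alpha(\mathsf G)$ for some $\alpha\in(0,1)$.

Along a further subsequence, $f_\varepsilon$ converges uniformly to some $f\in C^\alpha$. Since $|S^\varepsilon|\le\|f_\varepsilon\|_\infty$, we may also assume that $S^\varepsilon\to S$ for $t<1$, after adjusting the additive constant in $S$. Lemma 5(i) and Duhamel's formula give
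$$\|S^\varepsilon(\cdot,t)-T_{1-t}f_\varepsilon\|_\infty\le C(1-t)^\alpha,$$
uniformly in $\varepsilon$. Hence $S(\cdot,t)\to f$ uniformly as $t\to1$. By Lemma 5(ii), $f$ is smooth and $(S,\rho^{\rm opt})=(S^f,\rho^f)$. This is the required solution.

By (13), every smooth solution of (14) yields an optimal feedback. By Theorem 1 and the positivity of its density, it has the same $\nabla S$, and hence the same $\rho$. Equation (14a) then determines $\partial_tS$, so $S$ is unique up to a constant. ∎

### Proof of Theorem 3

By (13), $\delta_j=\mathcal E^{\rm opt}-\mathcal D(f_j)$. Since $\mathcal E^{\rm opt}=\sup\mathcal D$, Lemma 2 gives
$$\delta_j-\delta_{j+1}\ge\frac{\sigma^2}b\,\mathrm{KL}(\rho_1\|\nu^{f_j})\ge\frac{a}{bC_1}\,\delta_j .$$
Both stated inequalities follow, the second because $\delta_{j+1}\ge0$. By Lemmas 1 and 2, $C_1$ is independent of $\rho_0$, $\rho_1$ and $f_0$.

On $\mathsf G\times[0,T]$, the density $\rho^{\rm opt}$ is bounded below, so $\Omega_j\to\Omega^{\rm opt}$ geometrically in $L^2$. Lemma 1(iii) bounds the differences in every $C^m$. Interpolation gives geometric convergence in every $C^m$. ∎
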